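# Time Reversal and Confidence Regions for the Spectral Function of a Gaussian Stationary Sequence and for Its Fractional Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted averages of the periodogram of a real centered Gaussian stationary sequence. The spectral measure is arbitrary: it may be singular, and it may change with the sample size. A fixed fraction of the sample, however small, is held back at the two ends.

By pairing the series with its reflections in time, we construct an estimate of the variance of the average. For every nonnegative weight, its mean square error lies between two constant multiples of the fourth cumulant. It is therefore ratio consistent exactly when the average is asymptotically normal.

The same reflections give a bootstrap. For statistics in a separable Banach space whose coordinates have nonnegative weights, it reproduces a limit law if and only if that law is Gaussian.

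We deduce a distribution-free band for the spectral function, asymptotically exact whenever the sample variance is asymptotically normal. For fractional derivatives of order $\alpha<1/2$ we obtain bands that are asymptotically exact uniformly over all spectral densities with unit mass and a common upper bound.

## 1. Notations. Statement of problem.

A limit theorem gives a confidence region only after the limit law has been estimated from the data. For independent observations this needs essentially no extra hypothesis. A sum of uniformly small terms is asymptotically normal exactly when the sum of their squares is relatively stable (Raikov's theorem, see [6]). The bootstrap of an empirical process works whenever its central limit theorem holds (Giné and Zinn [5]).

Ostrovsky and Sirota [16] study the periodogram estimate of the fractional derivative of a spectral function. They give central limit theorems in the uniform and Hölder norms, for orders $\alpha<1/2$ and a continuous positive spectral density $f$. Their aim is a confidence region, whose radius depends on the unknown $f^2$.

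**Our problem is to estimate the law of the error from one trajectory, assuming nothing about the spectral measure.**

We prove analogues of Raikov's theorem (Section 2) and of the Giné–Zinn theorem (Section 3). Section 4 applies them to the spectral function and its fractional derivatives. Section 5 gives inequalities for a fixed sample size.

The classical band for the spectral function is due to Grenander and Rosenblatt [7]. Ibragimov [9] and Malevich [13] treated Gaussian sequences, under conditions that include $f\in L^2$. The variance is usually estimated by squaring the periodogram ([4]; [16], Remark 2.1) or by a bootstrap built on a consistent estimate of $f$ [3, 14]. For bands for $f$ itself, see [11]. Subsampling [17] needs only a limit law, but it assumes a fixed strongly mixing sequence and a known rate. Most of these methods allow non-Gaussian data, and ours does not. On the other hand, they need regularity of the spectrum; see Remark 4.1.

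The closest idea known to us is the orthogonal sample of Subba Rao [18]. It forms centered replicates from products of Fourier coefficients at neighbouring frequencies, and it relies on smoothness of $f$. Our replicates use the independence of the even and odd parts of a Gaussian stationary series. This symmetry is classical, and signal processing uses it to double the effective number of samples [15].

**Notations.** Let $(X_t)$ be a real centered Gaussian stationary sequence with covariance
$$r(k)=\int_{[0,\pi]}\cos k\lambda\;\mu(d\lambda),$$
where $\mu$ is any finite measure. Its spectral function is $F(\lambda)=\mu([0,\lambda])$.

We observe $n+2m$ consecutive values, where $2\le m\le n$. The origin of time is placed at the midpoint of the sample, so $t$ is an integer or a half-integer. Sums over $t$ run over the $n$ central times $|t|\le (n-1)/2$. Put
$$U(x)=\frac1{\sqrt{\pi n}}\sum_t X_t\cos tx,\qquad V(x)=\frac1{\sqrt{\pi n}}\sum_t X_t\sin tx,\qquad J_n=U^2+V^2 .$$
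Thus $J_n$ is the periodogram, normalized for $[0,\pi]$. It belongs to the space $\mathcal P_n$ of cosine polynomials of degree less than $n$.

A *weight* is a finite signed measure $g$ on $[0,\pi]$; a function $g$ is identified with $g(x)\,dx$. We write $Q(g)=\int J_n\,dg$. The variance and the fourth cumulant of $Q(g)$ are $\sigma^2(g)$ and $\kappa(g)$.

We divide $[0,\pi]$ into $4n$ consecutive *cells* $I_l$ of equal length, which is less than $1/n$. For a signed measure $w$ put
$$[w]^2=\sum_l |w|(I_l)^2,\qquad \hat w(j)=\int e^{ij\lambda}\,w(d\lambda).$$
For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_p$ is the Schatten norm. The constants $C,c>0$ are absolute unless we say otherwise. In limit statements, $\mu$, $m$ and the weights may depend on $n$.

We use two standard facts.

**(G1)** Let $P$ be a polynomial of degree $d\le4$ in Gaussian variables, with values in a seminormed space. Then
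$$\mathbf P(\|P\|>u\,\mathbf E\|P\|)\le C\exp(-cu^{2/d})$$
(see [12], Chapter 3). So all moments of $\|P\|$ are equivalent. By the Paley–Zygmund inequality, a sequence of such polynomials that is bounded in probability is bounded in every $L^p$.

**(G2)** Let $W$ be a white noise and $K$ a symmetric operator of finite rank. The form $\langle KW,W\rangle$ has variance $2\|K\|_2^2$ and fourth cumulant $48\|K\|_4^4$. A sequence of such forms, standardized, is asymptotically normal if and only if $\|K\|_4/\|K\|_2\to0$. This is equivalent to $\|K\|/\|K\|_2\to0$.

## 2. Main result: estimation of the variance.

For $1\le|j|\le m$, let $U_j$ and $V_j$ be the transforms $U$ and $V$ of the differenced series $X_{t+j}-X_{t-j}$. They can be computed from the sample.

*Heuristic arguments.* If $\tilde U$ were an independent copy of $U$, then $\sqrt2\,U\tilde U$ would be centered and would have the covariance of $U^2$. The transform $U$ depends only on the even part of the series, and $U_j$ only on the odd part. So $U_j$ is independent of $U$, and it is the cosine transform of a series with spectral measure $4\sin^2(j\lambda)\,\mu(d\lambda)$. The average of $4\sin^2 j\lambda$ over $j$ is close to $2$.

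This suggests the estimate
$$\hat\sigma^2(g)=\frac1m\sum_{j=1}^m\left\{\Big(\int UU_j\,dg\Big)^2+\Big(\int VV_j\,dg\Big)^2\right\}.\tag{2.1}$$
For $g=1$ the two integrals are $(2n)^{-1}\sum_t(X_t\pm X_{-t})(X_{t+j}-X_{t-j})$.

**Theorem 2.1.** *For every spectral measure, all $2\le m\le n$ and every weight $g\ge0$,*
$$c\Big(\frac mn\Big)^3\kappa(g)\ \le\ \mathbf E\big(\hat\sigma^2(g)-\sigma^2(g)\big)^2\ \le\ C\,\frac nm\,\kappa(g).\tag{2.2}$$
*For a signed weight the upper bound holds with $\kappa(|g|)$ in place of $\kappa(g)$.*

**Proof.**

**1. Representation.** Let $W_1,W_2$ be independent real white noises on $L^2(\mu)$. We may take
$$X_t=\int\cos t\lambda\,dW_1+\int\sin t\lambda\,dW_2 .$$
Put $D(u)=\sum_t\cos tu=\sin(nu/2)/\sin(u/2)$ and $S_j(\lambda)=\sin j\lambda$. Define kernels $k_1,k_2$ by
$$k_1(x,\lambda)\pm k_2(x,\lambda)=(\pi n)^{-1/2}D(x\mp\lambda).$$
Since the set of times is symmetric,
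$$U=\int k_1\,dW_1,\quad V=\int k_2\,dW_2,\quad U_j=2\int k_1S_j\,dW_2,\quad V_j=-2\int k_2S_j\,dW_1.\tag{2.3}$$

Let $K_i$ be the finite rank operator on $L^2(\mu)$ with kernel $\int k_i(x,\lambda)k_i(x,\nu)\,g(dx)$. Put $K=K(g)=K_1\oplus K_2$ and $W=(W_1,W_2)$. Functions of $\lambda$ act by multiplication on each summand. Then $Q(g)=\langle KW,W\rangle$, and
$$\int UU_j\,dg=2\langle W_2,S_jK_1W_1\rangle,\qquad \int VV_j\,dg=-2\langle W_2,K_2S_jW_1\rangle .\tag{2.4}$$
Define measures on $[0,\pi]$ by $v_i(A)=\|1_AK_i\|_2^2$ and $v=v_1+v_2$. By (G2),
$$\sigma^2(g)=2v([0,\pi]),\qquad\kappa(g)=48\|K\|_4^4 .$$

**2. A cell carries a bounded number of degrees of freedom.** We claim that for $g\ge0$ and every Borel subset $A$ of a cell,
$$\operatorname{tr}(1_AK)\le C\,\|1_AK1_A\|.\tag{2.5}$$

Let $L:L^2(A,\mu)\to L^2(g)$ have the kernel $D(x-\lambda)$, where for the moment $g$ is any finite positive measure on the line. We first show that $\|L\|_2\le C\|L\|$.

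Let $\lambda_0$ be the centre of the cell. A shift of $x$ by $2\pi$ multiplies a row of the kernel by a sign, so we may assume $|x-\lambda_0|\le\pi$. Split $L$ into the part $L'$ where $|x-\lambda_0|\le\pi/n$ and the remaining part $L''$.

The kernel of $L'$ lies between $n/2$ and $n$. Testing it on constant functions gives $\|L'\|_2\le2\|L'\|$.

On the remaining part, $|\sin((x-\lambda_0)/2)|\ge1/n$. Replacing $\lambda_0$ by $\lambda$ changes this sine by at most $1/(4n)$. Hence
$$D(x-\lambda)=H(x,\lambda)\,(1+\theta(x,\lambda)),\qquad H(x,\lambda)=\frac{\sin(n(x-\lambda)/2)}{\sin((x-\lambda_0)/2)},\qquad|\theta|\le\frac13 .$$
The kernel $H$ has rank at most two. Therefore
$$\|L''\|\ge\Big(\frac1{\sqrt2}-\frac13\Big)\|H\|_2,\qquad \|L''\|_2\le\frac43\|H\|_2 .$$
Both $\|L'\|$ and $\|L''\|$ are at most $\|L\|$, so $\|L\|_2\le C\|L\|$. Replacing $x$ by $-x$ gives the same bound for the kernel $D(x+\lambda)$.

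Now let $L_i:L^2(A,\mu)\to L^2(g)$ have the kernel $k_i$, so that $1_AK_i1_A=L_i^*L_i$. Then
$$\operatorname{tr}(1_AK)=\tfrac12\|L_1+L_2\|_2^2+\tfrac12\|L_1-L_2\|_2^2\le C\max_i\|L_i\|^2,$$
which is (2.5).

**3. The variance is spread over many cells.** Let $g\ge0$, so that $K\ge0$. Let $A$ be any Borel set and $A_l=A\cap I_l$. Hölder's inequality in an eigenbasis of $K$ gives
$$v(A_l)=\operatorname{tr}(1_{A_l}K^2)\le\big(\operatorname{tr}1_{A_l}K^4\big)^{1/3}\big(\operatorname{tr}1_{A_l}K\big)^{2/3}.$$
Passing to the diagonal blocks does not increase a Schatten norm. So (2.5) yields
$$\sum_l(\operatorname{tr}1_{A_l}K)^4\le C\|1_AK1_A\|_4^4\le C\|1_AK\|_4^4 .$$
We square the first inequality and sum over $l$, using Hölder's inequality again:
$$\sum_lv(A_l)^2\le C\,\|K\|_4^{8/3}\,\|1_AK\|_4^{4/3}.\tag{2.6}$$

For a signed weight $g=g_+-g_-$ we have $0\le K(g_\pm)\le K(|g|)$. Also $v$ is at most twice the sum of the corresponding measures for $g_+$ and $g_-$. Taking $A=[0,\pi]$, we obtain for every weight
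$$[v]^2+\|K\|_4^4\le C\kappa(|g|).\tag{2.7}$$

**4. Averaging over the shifts.** We use a quantitative form of Wiener's lemma. For a signed measure $w$ on $[0,\pi]$, the usual bound on the Fejér kernel gives
$$\frac1m\sum_{|j|\le2m}|\hat w(j)|^2\le\frac2m\sum_{|j|<4m}\Big(1-\frac{|j|}{4m}\Big)|\hat w(j)|^2\le C\sum_{k,l}\frac{|w|(I_k)\,|w|(I_l)}{(1+m|k-l|/n)^2}\le C\,\frac nm\,[w]^2.\tag{2.8}$$

**5. The upper bound.** Put
$$\omega(\lambda)=\frac2m\sum_{j=1}^m\sin^2j\lambda=1-\frac1m\sum_{j=1}^m\cos2j\lambda .$$
By (2.4),
$$\mathbf E\hat\sigma^2-\sigma^2=2\int(\omega-1)\,dv.\tag{2.9}$$
By the Cauchy–Schwarz inequality and (2.8), the square of this bias is at most $C(n/m)[v]^2$.

Write $B_j=\int UU_j\,dg$. These variables are centered, so
$$\operatorname{Cov}(B_j^2,B_k^2)=2(\mathbf EB_jB_k)^2+\operatorname{cum}(B_j,B_j,B_k,B_k).$$
A joint fourth cumulant of Gaussian quadratic forms is a fixed linear combination of traces of products of their four operators. So the last term is at most $C\|K\|_4^4$ in absolute value. Further,
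$$\mathbf EB_jB_k=4\int S_jS_k\,dv_1=2\operatorname{Re}\big(\hat v_1(j-k)-\hat v_1(j+k)\big).$$
Summing over $j,k$ and using (2.8), we get
$$\operatorname{Var}\Big(\frac1m\sum_{j=1}^mB_j^2\Big)\le C\,\frac nm\,[v]^2+C\|K\|_4^4 .$$
The other half of (2.1) obeys the same bound. Now (2.7) gives the upper bound for weights of any sign.

**6. The lower bound.** Let $g\ge0$, and let $\Delta^2$ be the mean square error in (2.2). Put $A=\{\omega\ge1/2\}$ and $z=\|K\|_4^2$.

By (2.4), $\mathbf E(\hat\sigma^2\mid W_1)=\langle MW_1,W_1\rangle$ for an operator
$$M\ge2K_1\omega K_1\ge K_11_AK_1\ge0 .$$
Hence $\Delta^2\ge2\|M\|_2^2\ge2\|1_AK_1\|_4^4$. Conditioning on $W_2$ gives the same bound for $K_2$. Therefore $\|1_AK\|_4^2\le\Delta$.

Next we use (2.9), then (2.8) for the restriction of $v$ to $A$, and then (2.6):
$$v(A^c)\le2\int_{A^c}(1-\omega)\,dv\le\Delta+2\Big|\int_A(1-\omega)\,dv\Big|\le\Delta+C(n/m)^{1/2}z^{2/3}\Delta^{1/3}.$$
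Finally,
$$z=\|K^2\|_2\le\|K1_AK\|_2+\operatorname{tr}(K1_{A^c}K)\le\Delta+v(A^c).$$
The last two displays give $z\le C(n/m)^{3/2}\Delta$. Since $\kappa(g)=48z^2$, the theorem is proved. ∎

**Corollary 2.1.** *Let $n/m$ be bounded. For any sequence of spectral measures and of weights $g\ge0$ with $\sigma(g)>0$, the following are equivalent:*

1. *$(Q(g)-\mathbf EQ(g))/\sigma(g)$ converges in law to $N(0,1)$;*
2. *$\hat\sigma(g)/\sigma(g)\to1$ in probability.*

**Proof.** By (G2), the first property means $\kappa/\sigma^4\to0$. By (G1), the second means $\hat\sigma^2/\sigma^2\to1$ in $L^2$. Apply (2.2). ∎

**Remark 2.1.** No estimate has a smaller order of error in general. Let $g=1$, and let $\mu$ have mass $\theta$ at each point $2\pi l/n$, $1\le l\le N<n/2$. The whole trajectory is equivalent to $2N$ independent $N(0,\theta)$ variables. Here $\sigma^2=N\theta^2$ and $\kappa/\sigma^4=6/N$. The relative mean square error of an estimate of $\theta^2$ cannot be $o(1/N)$ uniformly in $\theta$.

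## 3. Bootstrap in Banach spaces.

Let $\mathbb B$ be a separable Banach space and let $\Lambda_n:\mathcal P_n\to\mathbb B$ be linear maps, which include the normalization. Let $\Psi\subset\mathbb B^*$ be a set of "coordinates" that separates points. For $\phi\in\Psi$, let $g_{n,\phi}$ be a weight such that $\phi(\Lambda_nP)=\int P\,dg_{n,\phi}$ for all $P\in\mathcal P_n$.

For instance, $\Lambda_n$ may be a positive multiple of a fractional integral, acting into $C[0,\pi]$ or into a separable Hölder space. We then take for $\Psi$ the point evaluations, and all the weights are nonnegative.

The error and its replicates are
$$\zeta_n=\Lambda_n(J_n-\mathbf EJ_n),\qquad\zeta_n^{jk}=\Lambda_n(UU_j+VV_k),\quad1\le|j|,|k|\le m .$$
Let $P_n^*$ be the empirical distribution of these $4m^2$ replicates. A normalizing factor multiplies $\zeta_n$ and the replicates alike, so it need not be known in applications.

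**Theorem 3.1.** *Suppose that $\zeta_n$ converges in law in $\mathbb B$ to some $\zeta$.*

*(a) Let the weights $g_{n,\phi}$ be nonnegative and let $n/m$ be bounded. Then $P_n^*$ converges weakly in probability to the law of $\zeta$ if and only if $\zeta$ is Gaussian.*

*(b) For weights of any sign and any $2\le m\le n$, both properties hold if*
$$\frac nm\,\kappa(|g_{n,\phi}|)\to0\quad\text{for every }\phi\in\Psi.\tag{3.1}$$

**Proof.**

**1. Domination in every seminorm.** Let $\rho$ be a seminorm on $\mathcal P_n$. For a bounded Borel function $a$ put
$$U^a=\int k_1a\,dW_1,\qquad V^a=\int k_2a\,dW_2,\qquad J^a=(U^a)^2+(V^a)^2 .$$
With tildes denoting independent copies, define
$$N_1(a,b)=\mathbf E\rho(U^a\tilde U^b),\qquad N_2(a,b)=\mathbf E\rho(V^a\tilde V^b),\qquad N=N_1+N_2 .$$
Each $N_i$ is symmetric and is a seminorm in each argument. It is also monotone in $|a|$. Indeed, if $|a|\le|a'|$, then $U^{a'}$ has the law of $U^a$ plus an independent centered process, and Jensen's inequality applies.

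The process $(U^a)^2-(\tilde U^a)^2$ has the law of $2U^a\tilde U^a$, and likewise for $V^a$. Symmetrization and the independence of $U^a$ and $V^a$ therefore give
$$\tfrac12N(a,a)\le\mathbf E\rho(J^a-\mathbf EJ^a)\le2N(a,a).\tag{3.2}$$
By (2.3),
$$\mathbf E\rho(UU_j)=2N_1(1,S_j),\qquad\mathbf E\rho(VV_k)=2N_2(1,S_k).\tag{3.3}$$
Since $|S_j|\le1$, it follows that
$$\mathbf E\rho(UU_j+VV_k)\le4\,\mathbf E\rho(J_n-\mathbf EJ_n).\tag{3.4}$$

**2. Tightness.** Let $j,k,j',k'$ be independent uniform indices, independent of the data. By (G1), all powers of $\|\zeta_n\|$ are uniformly integrable. So for a finite-dimensional subspace $\mathbb B_0$,
$$\mathbf E\operatorname{dist}(\zeta_n,\mathbb B_0)\to\mathbf E\operatorname{dist}(\zeta,\mathbb B_0),$$
and the limit can be made arbitrarily small by the choice of $\mathbb B_0$.

Apply (3.4) to the seminorms $\|\Lambda_nP\|$ and $\operatorname{dist}(\Lambda_nP,\mathbb B_0)$. The sequence $\zeta_n^{jk}$ is bounded in mean and is uniformly approximable in mean by finite-dimensional subspaces. Hence it is tight ([12], Chapter 2).

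**3. Two replicates are asymptotically independent.** Assume (3.1). Take $\phi,\phi'$ in the linear span of $\Psi$, with operators $K,K'$ and measures $v,v'$ as in Section 2. By (2.7) and the triangle inequality,
$$\|K\|_4+\|K'\|_4\to0,\qquad\frac nm\,[v+v']^2\to0 .\tag{3.5}$$
Also $2\|K\|_2^2\to\mathbf E\phi(\zeta)^2$, and likewise for $K'$. So $\phi(\zeta)$ is centered normal.

A separating linear space of functionals determines Borel laws on $\mathbb B$. Thus $(\zeta+\tilde\zeta)/\sqrt2$ has the law of $\zeta$, and $\zeta$ is Gaussian.

By (2.4),
$$\phi(\zeta_n^{jk})+\phi'(\zeta_n^{j'k'})=\langle W_2,GW_1\rangle,\qquad G=2\big(S_jK_1-K_2S_k+S_{j'}K_1'-K_2'S_{k'}\big).$$
Uniformly in the indices, $\|G\|\to0$ and $\|G\|_2$ is bounded. Given the indices, the characteristic function of this variable at $1$ is therefore
$$\det(1+G^*G)^{-1/2}=\exp(-\|G\|_2^2/2)+o(1).$$

We expand $\|G\|_2^2$. Its first diagonal term is
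$$4\|S_jK_1\|_2^2=2\|K_1\|_2^2-2\operatorname{Re}\hat v_1(2j).$$
The last term tends to zero in mean square, by (2.8) and (3.5). The other diagonal terms are treated in the same way.

Let $G'$ be one of $K_2S_k$, $S_{j'}K_1'$, $K_2'S_{k'}$. The Hilbert–Schmidt product of $S_jK_1$ and $G'$ equals $\operatorname{Im}\hat w(j)$, where $w(A)=\operatorname{tr}(1_AK_1G'^*)$. The measure $w$ does not depend on $j$, and
$$|w(A)|\le\|1_AK_1\|_2\,\|1_AG'\|_2\le(v+v')(A).$$
So this product also tends to zero in mean square, by (2.8) and (3.5). The remaining cross terms have the same form, after taking adjoints if necessary.

Hence $\|G\|_2^2\to\mathbf E\phi(\zeta)^2+\mathbf E\phi'(\zeta)^2$ in probability. Together with tightness, this shows that $(\zeta_n^{jk},\zeta_n^{j'k'})$ converges in law to two independent copies of $\zeta$.

We finish by Hoeffding's argument [8]. For a bounded continuous $H$, the first two moments of $\int H\,dP_n^*$ tend to $\mathbf EH(\zeta)$ and to its square. This proves (b).

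**4. Proof of (a).** If $\zeta$ is Gaussian, convergence of moments gives $\kappa(g_{n,\phi})\to0$, and (b) applies.

Conversely, let $P_n^*$ converge to the law of $\zeta$, and take $\phi\in\Psi$. Since $U_{-j}=-U_j$, we have
$$\int\phi^2\,dP_n^*=\hat\sigma^2(g_{n,\phi}).$$
By (3.4) and (G1), $\mathbf E\int\phi^4\,dP_n^*$ is bounded. Hence $\hat\sigma^2(g_{n,\phi})\to\mathbf E\phi(\zeta)^2$ in probability, and in $L^2$ by (G1). The variance $\sigma^2(g_{n,\phi})$ has the same limit. The lower bound in (2.2) now gives (3.1), so $\zeta$ is Gaussian by (b). ∎

## 4. Confidence bands for the spectral function and its fractional derivatives.

Let $F_n(\lambda)=\int_0^\lambda J_n(x)\,dx$, so that $F_n(\pi)=n^{-1}\sum_tX_t^2$ is the sample variance. For $\mu\ne0$ put
$$a_n=\max_l\mu(I_l),\qquad\varepsilon_n=a_n/[\mu].$$

**Theorem 4.1.** *Let $n/m$ be bounded and take any sequence of nonzero spectral measures. The standardized sample variance is asymptotically normal if and only if $\varepsilon_n\to0$. In that case*
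$$\frac{\sup_\lambda|F_n(\lambda)-F(\lambda)|}{\hat\sigma(1)}\ \longrightarrow\ \max_{0\le s\le1}|B(s)|\quad\text{in law},\tag{4.1}$$
*where $B$ is a standard Brownian motion.*

The condition holds for every fixed density in $L^2$. It also holds for the density $\lambda^{-1/2}$ and for the Cantor measure, where the rate is slower than $n^{-1/2}$. No separate condition on the bias is needed.

**Proof.**

**1. The sample variance.** For $x,\lambda\in[0,\pi]$,
$$|D(x\pm\lambda)|\le\frac{Cn}{1+n|x-\lambda|},\tag{4.2}$$
and $D(x-\lambda)\ge n/2$ when $x$ and $\lambda$ lie in one cell. Let $T_n$ be the covariance matrix of the central observations, and put $\sigma=\sigma(1)$. Then
$$\sigma^2=\frac2{n^2}\operatorname{tr}T_n^2=\frac1{n^2}\iint\big(D(\lambda-\nu)^2+D(\lambda+\nu)^2\big)\,\mu(d\lambda)\,\mu(d\nu)\asymp[\mu]^2.\tag{4.3}$$
Also
$$\mathbf EJ_n(x)=\int\Phi(x,\lambda)\,\mu(d\lambda),\qquad\Phi(x,\lambda)=\frac{D(x-\lambda)^2+D(x+\lambda)^2}{2\pi n},\tag{4.4}$$
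and $\Phi(\cdot,\lambda)$ is a probability density on $[0,\pi]$. Hence $\|T_n\|\ge\pi\sup_x\mathbf EJ_n(x)\ge cna_n$.

For the opposite bound, let $P(\lambda)=\sum_tz_te^{it\lambda}$ with real $z_t$. We sum Gallagher's inequality $\sup_I|P|^2\le|I|^{-1}\int_I|P|^2+2\int_I|PP'|$ over the cells and get
$$\langle T_nz,z\rangle=\int|P|^2d\mu\le Cna_n\sum_tz_t^2 .$$
The operators $K(1)$ and $T_n/n$ have the same nonzero eigenvalues, so
$$\|K(1)\|\asymp a_n.\tag{4.5}$$
The first assertion follows from (4.3), (4.5) and (G2). From now on $\varepsilon_n\to0$.

**2. Change of time.** The function
$$\Pi(x,y)=\operatorname{Cov}(J_n(x),J_n(y))=2\big(\mathbf EU(x)U(y)\big)^2+2\big(\mathbf EV(x)V(y)\big)^2$$
is a nonnegative trigonometric polynomial. So
$$\tau(\lambda)=\sigma^{-2}\int_0^\lambda\!\int_0^\pi\Pi(x,y)\,dy\,dx$$
is an increasing homeomorphism of $[0,\pi]$ onto $[0,1]$. Define $Y_n$ by $Y_n\circ\tau=(F_n-\mathbf EF_n)/\sigma$.

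We have $Y_n(0)=0$ and $\mathbf E(Y_n(s)-Y_n(s'))^2\le|s-s'|$. By (G1) and Kolmogorov's criterion, $Y_n$ is tight in $C[0,1]$. The operator of each variable $Y_n(s)$ has norm $O(\varepsilon_n)$, by (4.5). Therefore every limit point is Gaussian.

**3. The covariance.** For $\lambda\le\nu$,
$$0\le\tau(\lambda)-\mathbf EY_n(\tau(\lambda))Y_n(\tau(\nu))\le\sigma^{-2}\int_0^\lambda\!\int_\lambda^\pi\Pi(x,y)\,dy\,dx.\tag{4.6}$$
By (4.2), $\Pi\le Cn^2b_{p,k}^2$ on $I_p\times I_{p+k}$ for $k\ge0$, where
$$b_{p,k}=\sum_l\frac{\mu(I_l)}{(1+|p-l|)(1+|p+k-l|)} .$$
Put $\gamma_k=\log(2+k)/(1+k)$. Young's inequality for convolutions gives
$$b_{p,k}\le Ca_n\gamma_k,\qquad\sum_pb_{p,k}^2\le C[\mu]^2\gamma_k^2 .$$
For a given $k$, at most $k+1$ values of $p$ contribute to (4.6). So its right side is at most
$$C\sum_{k\ge0}\gamma_k^2\min\{1,(k+1)\varepsilon_n^2\},$$
which tends to zero. Thus $Y_n$ converges in law to $B$.

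**4. The bias.** By (4.2) and (4.4), for every $L\ge2$,
$$|\mathbf EF_n(\lambda)-F(\lambda)|\le C\int\frac{\mu(d\nu)}{1+n|\lambda-\nu|}\le C\big(a_n\log L+[\mu]L^{-1/2}\big).\tag{4.7}$$
Here the $L$ nearest cells are bounded by $a_n$, and the others by the Cauchy–Schwarz inequality. With $L=1/\varepsilon_n$, the bias is $o(\sigma)$ uniformly in $\lambda$. Finally, $\hat\sigma(1)/\sigma\to1$ by Corollary 2.1. ∎

We turn to fractional derivatives. For $0<\beta\le1$, let $\mathcal M(\beta,M)$ be the class of probability measures on $[0,\pi]$ with two properties:

- $\mu(I)\le M|I|^\beta$ for every interval $I$;
- for every $h\le1$, the support can be covered by at most $Mh^{-\beta}$ intervals of length $h$.

For $\beta=1$ and $M\ge5$, this is the class of all probability densities bounded by $M$. For $\beta<1$ it consists of singular measures of Cantor type.

For $0\le\alpha<\beta$, the Riemann–Liouville derivative of $F$ is
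$$F^{(\alpha)}(\lambda)=\int g_\lambda\,d\mu,\qquad g_\lambda(x)=\frac{(\lambda-x)^{-\alpha}\,1_{\{x<\lambda\}}}{\Gamma(1-\alpha)} .$$
Write $I^{1-\alpha}[P](\lambda)=\int g_\lambda P\,dx$. The estimate of [16] is $F_{\alpha,n}=I^{1-\alpha}[J_n]$. Fix $\delta\in(0,1)$, and let $\hat u_n$ be the $(1-\delta)$-quantile of the $4m^2$ numbers$$\sup_\lambda\big|I^{1-\alpha}[UU_j+VV_k](\lambda)\big| .$$
It involves neither $\beta$ nor $M$.

**Theorem 4.2.** *Let $0\le\alpha<\beta/2$ and $n/\log n\le m\le n$. Then*
$$\sup_{\mu\in\mathcal M(\beta,M)}\Big|\mathbf P_\mu\Big(\sup_\lambda|F_{\alpha,n}(\lambda)-F^{(\alpha)}(\lambda)|\le\hat u_n\Big)-(1-\delta)\Big|\to0 .$$
*Moreover, $n^{\beta/2}\hat u_n$ is bounded in probability, uniformly over this class.*

**Proof.** Here the constants depend on $\alpha,\beta,M$. Take any sequence of measures in the class. It suffices to prove the assertions along a subsequence of any given subsequence. We apply Theorem 3.1(b) with $\mathbb B=C[0,\pi]$, $\Lambda_n=n^{\beta/2}I^{1-\alpha}$ and the point evaluations.

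**1. Tightness.** We have $a_n\le Cn^{-\beta}$. By (4.4), $\mathbf EJ_n(x)\,dx$ is an average of translates of $\mu$ and of its reflection. Hence $\int_I\mathbf EJ_n\,dx\le C|I|^\beta$ for every interval $I$.

Since $\int(\mathbf EU(x)U(y))^2dy\le\|K(1)\|\,\mathbf EU(x)^2$, and likewise for $V$, we get
$$\sigma^2(g)\le\iint g(x)^2\,\Pi(x,y)\,dy\,dx\le Cn^{-\beta}\int g^2\,\mathbf EJ_n\,dx .$$
Take $g=g_\lambda-g_\nu$ and $h=|\lambda-\nu|$. Within distance $2h$ of $\lambda$, estimate the two terms separately. Elsewhere use $|g(x)|\le Ch|x-\lambda|^{-1-\alpha}$. Summation over dyadic distances gives
$$\mathbf E(\zeta_n(\lambda)-\zeta_n(\nu))^2\le Ch^{\beta-2\alpha}.$$
Also $\zeta_n(0)=0$. By (G1) and Kolmogorov's criterion, $\zeta_n$ converges in law along a subsequence to some $\zeta$.

**2. Condition (3.1) and the bias.** Write $g_\lambda=g'+g''$, where $g''$ is the restriction of $g_\lambda$ to $(\lambda-1/n,\lambda)$. The supremum and the total variation of $g'$ are at most $Cn^\alpha$. The integrals of $g''$ against $\mu$ and against $\mathbf EJ_n\,dx$ are at most $Cn^{\alpha-\beta}$. Hence
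$$\|K(g_\lambda)\|\le Cn^\alpha\|K(1)\|+\operatorname{tr}K(g'')\le Cn^{\alpha-\beta}.$$
Since $\operatorname{Var}\zeta_n(\lambda)$ is bounded, this gives $\kappa(n^{\beta/2}g_\lambda)\le Cn^{2\alpha-\beta}$. So (3.1) holds.

The same splitting, integration by parts and (4.7) with $L=n$ give
$$\sup_\lambda|\mathbf EF_{\alpha,n}(\lambda)-F^{(\alpha)}(\lambda)|\le Cn^{\alpha-\beta}\log n=o(n^{-\beta/2}).$$

**3. The quantile.** By Theorem 3.1, $\zeta$ is centered Gaussian and $P_n^*$ converges to its law.

The fractional integral of order $\alpha$, evaluated at $\pi$, is a continuous functional on $C[0,\pi]$. It maps $\zeta_n$ to $n^{\beta/2}(F_n(\pi)-\mathbf EF_n(\pi))$. At most $Cn^\beta$ cells carry mass, so $[\mu]^2\ge cn^{-\beta}$. By (4.3), $\zeta$ is not identically zero.

The distribution function of $\|\zeta\|_\infty$ therefore vanishes at $0$. On $(0,\infty)$ it is log-concave, with values in $(0,1)$. Thus it is continuous and strictly increasing. It follows that $n^{\beta/2}\hat u_n$ converges in probability to its $(1-\delta)$-quantile, and both assertions follow. ∎

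**Remark 4.1.** The usual variance estimates fail already on $\mathcal M(1,5)$. Let $n$ be even and $X_t=(\xi_t+\xi_{t-n/2})/\sqrt2$, with independent standard normal $\xi_t$. The true value is
$$n\operatorname{Var}F_n(\pi)=2\sum_{|k|<n}(1-|k|/n)\,r(k)^2=5/2 .$$
The classical asymptotic formula $2\pi\int_0^\pi f^2$ gives $3$. Every block of length at most $n/2$ is white noise, so the normalized block variance used in subsampling is $2$. The squared periodogram, with the factor that makes it consistent for smooth $f$, has mean
$$\mathbf E\,\pi\int_0^\pi J_n^2\,dx=2\sum_{|k|<n}(1-|k|/n)^2r(k)^2+O(1/n)\to9/4,$$
by Wick's formula. In contrast, $n\hat\sigma^2(1)\to5/2$ in probability when $n/m$ is bounded.

## 5. Non-asymptotic approach.

We first treat many weights at once. Let $g_1,\dots,g_p$ be nonnegative weights with $\sigma(g_a)>0$, where $p\ge2$. Let $\hat\Sigma_{ab}$ be the value at $(g_a,g_b)$ of the symmetric bilinear form associated with (2.1). Let $\hat q$ be the $(1-\delta)$-quantile of $\max_a|Z_a^*|$, where $Z^*$ is centered Gaussian and its covariance is the correlation matrix of $\hat\Sigma$. (Put $\hat q=0$ if some $\hat\Sigma_{aa}$ vanishes.)

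**Theorem 5.1.** *Suppose that $(n/m)\,\kappa(g_a)/\sigma^4(g_a)\le\eta\le1/2$ for all $a$. Then*
$$\Big|\mathbf P\big(|Q(g_a)-\mathbf EQ(g_a)|\le\hat q\,\hat\sigma(g_a)\text{ for all }a\big)-(1-\delta)\Big|\le C\eta^{1/4}\log^2(p/\eta).$$

For example, let $n/m$ be bounded and let $f$ lie between two positive constants. For an interval $I$ with $n|I|\ge1$ we have $\|K(1_I)\|=O(1/n)$ and $\sigma^2(1_I)\asymp|I|/n$, so $\kappa/\sigma^4=O(1/(n|I|))$. Consider all intervals that are unions of at least $\log^9n$ cells. Their simultaneous coverage tends to $1-\delta$, with no smoothness of $f$.

The second theorem needs no normality at all. Put $q=\lfloor m/2\rfloor$, and let $J_n^0$ be the periodogram of the series
$$\frac1{2q}\sum_{j=1}^q(X_{t+2j}+X_{t-2j}).$$
It accounts for the frequencies near $0$ and $\pi$, which differencing removes. For a seminorm $\rho$ on $\mathcal P_n$, define the statistic
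$$R=\rho(J_n^0)+\frac1q\sum_{j=1}^q\big(\rho(UU_j)+\rho(VV_j)\big).$$

**Theorem 5.2.** *For every spectral measure, all $2\le m\le n$ and every seminorm $\rho$,*
$$\mathbf P\big(\rho(J_n-\mathbf EJ_n)>uR\big)\le C\sqrt{\frac{\log u}u},\qquad u\ge2.\tag{5.1}$$
*If $\rho(P)=\sup_g|\int P\,dg|$ over a family of nonnegative weights, then*
$$\tfrac18\,\mathbf E\rho(J_n-\mathbf EJ_n)\le\mathbf ER\le C\,\frac nm\,\mathbf E\rho(J_n-\mathbf EJ_n).\tag{5.2}$$
*For $\rho(P)=\sup_\lambda|\int_0^\lambda P\,dx|$, inequality (5.1) also holds with $\sup_\lambda|F_n-F|$ in place of $\rho(J_n-\mathbf EJ_n)$.*

In particular, let $n/m$ be bounded. Then for every $\alpha\in[0,1)$ and every spectrum, the order of $\mathbf E\sup_\lambda|F_{\alpha,n}-\mathbf EF_{\alpha,n}|$ can be read from the data.

**Proof of Theorem 5.1.** We use the following result of [2]; see also [10]. Let $Y$ be a centered vector in $\mathbb R^p$ with a Stein kernel $\Gamma$, which means that
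$$\mathbf EY_a\psi(Y)=\sum_b\mathbf E\,\Gamma_{ab}(Y)\,\partial_b\psi(Y)$$
for smooth bounded $\psi$ with bounded derivatives. Let $Z\sim N(0,\Sigma)$ with $\Sigma_{aa}=1$. Then the distribution functions of $\max|Y_a|$ and $\max|Z_a|$ differ by at most
$$C\big(\mathbf E\max_{a,b}|\Gamma_{ab}(Y)-\Sigma_{ab}|\big)^{1/2}\log p.\tag{5.3}$$
For a Gaussian vector $Y$, the covariance matrix is a Stein kernel.

Normalize so that $\sigma(g_a)=1$. Put $Y_a=Q(g_a)-\mathbf EQ(g_a)$, and let $\Sigma$ be the covariance of $Y$. Gaussian integration by parts shows that $Y$ has the Stein kernel
$$\Gamma_{ab}(Y)=\mathbf E\big(2\langle K(g_a)W,K(g_b)W\rangle\mid Y\big).$$
The quadratic form inside has mean $\Sigma_{ab}$. Its standard deviation is at most $C\|K(g_a)\|_4\|K(g_b)\|_4\le C\sqrt\eta$.

Theorem 2.1 for $g_a$, $g_b$ and $g_a+g_b$ gives $\mathbf E(\hat\Sigma_{ab}-\Sigma_{ab})^2\le C\eta$. Put $\Delta=C\sqrt\eta\,\log^2(p/\eta)$. By (G1) and a union bound,
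$$\mathbf E\max_{a,b}|\Gamma_{ab}-\Sigma_{ab}|\le\Delta,\qquad\mathbf P\big(\max_{a,b}|\hat\Sigma_{ab}-\Sigma_{ab}|>\Delta\big)\le\eta .$$
We may assume $\Delta\le1/4$, since otherwise the theorem is trivial.

Let $H$ be the distribution function of $\max|Z_a|$, and put $\theta=C\sqrt\Delta\log p$. We apply (5.3) three times.

- For $Y$: the distribution function of $\max|Y_a|$ is within $\theta$ of $H$.
- For $Z/(1\pm\Delta)$: we have $|H((1\pm\Delta)u)-H(u)|\le\theta$ for all $u$.
- For $Z^*$, outside the exceptional event: we have $|H(\hat q)-(1-\delta)|\le\theta$.

Outside the exceptional event, $\hat q$ thus lies between the quantiles of $H$ at the levels $1-\delta\mp\theta$, and $|\hat\sigma(g_a)-1|\le\Delta$. (A level outside $(0,1)$ makes the corresponding bound trivial.) So the coverage differs from $1-\delta$ by at most $3\theta+\eta$, which is the required bound. ∎

**Proof of Theorem 5.2.** We use the notation of step 1 in the proof of Theorem 3.1. Put $e=\mathbf E\rho(J_n-\mathbf EJ_n)$ and
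$$h(\lambda)=\frac1q\sum_{j=1}^q\cos2j\lambda .$$
Then $J_n^0=J^h$, $|h|\le1$ and $1-h=(2/q)\sum_{j\le q}S_j^2$. By subadditivity, symmetry and monotonicity,
$$N(1,1)\le N(h,h)+2N(1,1-h)\le N(h,h)+\frac4q\sum_{j=1}^qN(1,S_j).$$
By (3.2), $e\le2N(1,1)$ and $N(h,h)\le4\,\mathbf E\rho(J_n^0)$. With (3.3) this gives $e\le8\,\mathbf ER$, for every seminorm.

We may assume $e>0$ in proving (5.1). The variable $R$ is a seminorm of a vector-valued Gaussian polynomial of degree two. For such variables the Carbery–Wright inequality ([1], Theorem 8) states that
$$\mathbf P(R\le s\,\mathbf ER)\le C\sqrt s,\qquad s>0 .$$
By (G1), $\rho(J_n-\mathbf EJ_n)\le Ce\log u$ outside an event of probability $C/u$. Taking $s=Cu^{-1}\log u$ proves (5.1).

For the seminorm in the last assertion, (4.7), (4.3) and (G1) give $\sup_\lambda|\mathbf EF_n-F|\le C\sigma(1)\le Ce$. So the same argument applies.

It remains to prove the upper bound in (5.2). By (3.2) and (3.3), $\mathbf ER\le Ce+\rho(\mathbf EJ_n^0)$. Since $|h(\lambda)|\le\min\{1,(q\sin\lambda)^{-1}\}$, we have $\sum_l\sup_{I_l}h^2\le Cn/m$. For each weight $g$ of the family, (2.5) and (G1) now give
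$$\int\mathbf EJ_n^0\,dg=\operatorname{tr}\big(h^2K(g)\big)\le C\,\frac nm\,\|K(g)\|\le C\,\frac nm\,\sigma(g)\le C\,\frac nm\,e .\qquad∎$$

## 6. Concluding remarks.

**A. The Gaussian hypothesis cannot simply be dropped.** Let $X_t=(1+Z/\sqrt n)\,\xi_t$, with independent standard normal $Z$ and $\xi_t$. The sample variance is asymptotically normal with variance $6/n$. The law of the sample is contiguous to that of white noise, for which the variance is $2/n$. No estimate is ratio consistent in both models.

**B. The observations at the ends.** Theorem 4.2 allows $m=n/\log n$, so only a vanishing fraction of the sample need be held back there. We do not know whether an estimate with the property of Corollary 2.1 exists when nothing is held back.

**C. Signed weights.** Theorem 2.1 covers sample covariances and other bounded weights, since $\kappa(|g|)\le\|g\|_\infty^4\,\kappa(1)$. The equivalences in Corollary 2.1 and Theorem 3.1(a) are proved only for nonnegative weights.

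**D. Centering.** Sections 2, 3 and 5 concern deviations from the expectation, apart from the last assertion of Theorem 5.2. To cover a general functional of $\mu$ itself, one must also bound its bias, as in Section 4.
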